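\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\iso}{iso}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{\textbf{Monotonicity in Place of Regularity: Minimax Estimation and Inference for the Valuation Density in First-Price Auctions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that in first-price auctions with symmetric independent private values, monotonicity of the bidding strategy can replace both the first-step bandwidth and the regularity conditions of the usual two-step theory. Isotonic pseudo valuations obey a linear expansion whose remainder is bounded in finite samples, for every valuation distribution on a bounded interval, every number of bidders $N$ and every number of auctions $L$. We use it to find the minimax $L^1$ risk for a $\beta$-smooth valuation density, up to constants free of $N$ and $L$:
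\[
(NL)^{-\frac{\beta}{2\beta+1}}+\min\Big\{(N^2L)^{-\frac{\beta}{2\beta+3}},\ (N^3L)^{-\frac{\beta}{3\beta+3}}\Big\}.
\]
A kernel estimator based on these pseudo valuations attains this risk. It is asymptotically normal wherever the valuation CDF has a positive derivative, and it has a bootstrap uniform confidence band. The same pseudo valuations estimate smooth moments efficiently, even when the distribution has atoms or gaps.
\end{abstract}

\section{Introduction}

Economic theory seldom says that a structural function is smooth, but it often says that the function is monotone. In a first-price auction, equilibrium bids increase with valuations, whatever the distribution of valuations may be.

The nonparametric theory of this model, which begins with \citet[GPV, hereafter]{gpv}, is nevertheless built on smoothness. One estimates the bid density, turns the bids into pseudo valuations, and smooths again. The rates of GPV and the limit theory of \citet{mms} require a fixed number of bidders and a valuation density that is smooth and bounded away from zero on its whole support. Such conditions protect the first step. A gap in the support of the valuations, for example, puts a jump in the bid density.

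\citet[MMSX, hereafter]{mmsx} ask what is gained, for estimation of and inference on the valuation density, by imposing monotonicity. Under the same conditions, they rearrange the first-step estimator with the help of a third bandwidth and obtain a smaller asymptotic variance.

This paper gives a different answer to their question. The constraint does not lower the information bound, but it makes the regularity conditions and the first-step bandwidth unnecessary. We take the tuning-free isotonic pseudo valuations of \citet{lw} and prove the following.
\begin{enumerate}
\item Sums of smooth functions of the $NL$ pseudo valuations are i.i.d.\ sums, up to a remainder of order $L^{1/3}$. The constant is universal, and the valuation distribution is arbitrary (Theorem \ref{thm:exp}).
\item Smoothing them once gives a density estimator that is minimax rate-optimal for all $N$ and $L$ simultaneously, over a full H\"older ball, with no lower bound on the density (Theorem \ref{thm:minimax}). The minimax risk has three regimes. With few bidders it has GPV's exponent $\beta/(2\beta+3)$. With very many it has the exponent $\beta/(2\beta+1)$ of observed valuations. For $\beta<2$ there is a regime between these, with the new exponent $\beta/(3\beta+3)$.
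\item The estimator is asymptotically normal at every point where the valuation CDF has a positive derivative (Theorem \ref{thm:clt}). A bootstrap band is valid without continuity of the density (Theorem \ref{thm:band}).
\item Smooth moments are estimated efficiently at every distribution with bounded support, and the constraint leaves the efficiency bound unchanged (Theorem \ref{thm:eff}).
\end{enumerate}

The closest earlier papers are \citet{lw} and \citet{ps}. Luo and Wan introduce the first step used here, derive its cube-root limit, and show that a smoothed version of their quantile estimator attains GPV's rate under the usual smoothness assumptions. They also suggest feeding the unsmoothed pseudo valuations to the second step of GPV. \citet[footnote 7]{ps} record that the rate and limit distribution of such a density estimator are unknown. Theorems \ref{thm:minimax} and \ref{thm:clt} supply both. Pinkse and Schurter prove efficiency of related estimators for linear functionals of the inverse strategy, such as the mean valuation, when the density is continuous and positive. \citet{henderson} impose monotonicity by reweighting. Quantile methods under smoothness conditions are developed by \citet{ms}, \citet{gg} and \citet{af}. \citet{cdiz} give finite-sample bounds for a different problem, in which only winners and prices are observed.

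Our paper is also related to work on the Grenander estimator. The remainder in Theorem \ref{thm:exp} is an analogue of the one studied by \citet{kw}. Theorem \ref{thm:eff} parallels the plug-in results of \citet{sohl} and \citet{msen}, the latter of which also dispenses with smoothness. Those are limit theorems at a fixed distribution. Here we need bounds that are uniform in the distribution and in $N$, and that survive when the test function concentrates at a point.

Section \ref{sec:model} describes the model and the estimator. Section \ref{sec:prop} contains the expansion, the minimax theorem and the limit theory. Section \ref{sec:inf} treats confidence bands. All proofs are in the appendix.

\medskip\noindent\textbf{Notation.} We write $x_+\coloneqq\max\{x,0\}$, $\|g\|_1\coloneqq\int_{\mathbb R}|g|$, $\|g\|_I\coloneqq\sup_I|g|$ and $\osc_Ig\coloneqq\sup_Ig-\inf_Ig$. Indicators are denoted by $\one$.

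\section{The Auction Model and Estimation}\label{sec:model}

All bids are observed from $L\ge1$ auctions, each with $N\ge2$ risk-neutral bidders. Put $n\coloneqq NL$ and $k\coloneqq N-1$.

\begin{assumption}[\textbf{Data Generating Process}]\label{a:dgp}
$F$ is any distribution on $[0,1]$, with left-continuous quantile function $Q$. The $n$ bidders have i.i.d.\ uniform ranks. A bidder with rank $u\in(0,1)$ has valuation $Q(u)$ and bids
\[
b(u)\coloneqq u^{-k}\int_0^uQ(t)\dd(t^k).
\]
\end{assumption}

This is the symmetric equilibrium. For continuous $F$ it is the familiar strategy
\[
s(v)\coloneqq b(F(v))=v-\int_0^v\Big(\frac{F(x)}{F(v)}\Big)^k\dd x .
\]
Bidders at an atom of $F$ mix, and the rank is their randomizing device. Ties occur only at an atom at the lowest valuation, where bids equal valuations. The interval $[0,1]$ is a choice of units, and the estimator does not use it.

Set $Q(0)=b(0)\coloneqq Q(0+)$, and let $m\coloneqq Q-b\in[0,1]$ be the markdown. The function $b$ is absolutely continuous, and
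\begin{equation}\label{eq:foc}
b'(u)=\frac{k\,m(u)}{u}\ \text{ a.e.},\qquad \int_0^1m(u)\dd u\le\int_0^1\frac{m(u)}{u}\dd u\le\frac1k\le\frac{2L}{n}.
\end{equation}

Pool the bidders and order them by rank, $U_1<\dots<U_n$. Let $V_i\coloneqq Q(U_i)$ and $B_i\coloneqq b(U_i)$. The sample version of $Q=b+ub'/k$ is
\[
Y_1\coloneqq B_1,\qquad Y_i\coloneqq B_i+\frac{i-1}{k}(B_i-B_{i-1}),\quad i\ge2 .
\]
For a vector $y$, let $\iso(y)$ be its isotonic regression, that is, the vector of slopes of the greatest convex minorant of the partial sums $j\mapsto\sum_{i\le j}y_i$, $j\ge0$. The pseudo valuations of \citet{lw} are
\[
(\widehat V_1,\dots,\widehat V_n)\coloneqq\iso(Y_1,\dots,Y_n).
\]

\begin{assumption}[\textbf{Kernel}]\label{a:kernel}
$K$ vanishes outside $[-1,1]$, integrates to one, and has a Lipschitz derivative on $\mathbb R$.
\end{assumption}

Assumptions \ref{a:dgp} and \ref{a:kernel} are maintained throughout. For $h\in(0,1]$, let $K_h(x)\coloneqq K(x/h)/h$ and define
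\[
\widehat f_h(v)\coloneqq\frac1n\sum_{i=1}^nK_h(\widehat V_i-v),\qquad f_h(v)\coloneqq\int K_h(x-v)\dd F(x).
\]
The target $f_h$ exists for every $F$. When $F$ has a density $f$, the difference $f_h-f$ is the bias that the same kernel would have if valuations were observed.

\section{Finite-Sample and Asymptotic Properties}\label{sec:prop}

For a bounded function $a$ on $(0,1]$ and a differentiable function $\varphi$, define
\[
T[a](u)\coloneqq a(u)-\int_u^1\frac{a(t)}{t}\dd t,\qquad \chi_\varphi\coloneqq\varphi(Q)-T[\varphi'(Q)m].
\]
By Lemma \ref{lem:T}, $\chi_\varphi(U)$ has mean $\int\varphi\dd F$ when $U$ is uniform.

\begin{thm}\label{thm:exp}
There is a universal constant $C$ such that the following hold for all $F$, $N$ and $L$.

(a) There are random variables $R(x)\ge0$, $x\ge0$, and $R_\infty\ge0$ such that, for every $\varphi$ with a Lipschitz derivative on $[0,\infty)$,
\begin{equation}\label{eq:exp}
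\sum_{i=1}^n\varphi(\widehat V_i)=\sum_{i=1}^n\chi_\varphi(U_i)+\int_0^\infty\varphi''(x)R(x)\dd x-\varphi'(1)R_\infty .
\end{equation}
They satisfy $\E\int_0^\infty R(x)\dd x\le CL^{1/3}$ and $\E R_\infty\le1$.

(b) $\E\sum_{i=1}^n|\widehat V_i-V_i|\le CL^{2/3}$.
\end{thm}

\begin{rem}
No smoothness is needed because of the identity
\[
\E(x-V)_+=\max_{y}\ \E\Big[\Big(x-B-\frac{y-B}{k}\Big)\one(B\le y)\Big],
\]
where $V$ and $B$ are one bidder's valuation and bid. The criterion is linear in the bid distribution and involves no density. Its sample maximum is exactly $n^{-1}\sum_i(x-\widehat V_i)_+$. For $x<1$, $R(x)/n$ is the gain from maximizing in the sample rather than at the true maximizer. Monotonicity gives the criterion a negative drift on both sides of that maximizer, which keeps the gain small.
\end{rem}

We now state the minimax theorem. For $\beta>0$ let $j\coloneqq\lceil\beta\rceil-1$. Let $\mathcal H(\beta,A)$ be the set of probability densities on $\mathbb R$ that vanish outside $[0,1]$, have derivatives of orders $0,\dots,j$ bounded by $A$, and satisfy $|f^{(j)}(x)-f^{(j)}(y)|\le A|x-y|^{\beta-j}$. These densities may vanish on parts of $[0,1]$. We say that $K$ has order $\beta$ if its moments of orders $1,\dots,j$ are zero. Define
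\begin{align*}
r_\beta(N,L)&\coloneqq(NL)^{-\frac{\beta}{2\beta+1}}+\min\Big\{(N^2L)^{-\frac{\beta}{2\beta+3}},\ (N^3L)^{-\frac{\beta}{3\beta+3}}\Big\},\\
\mathcal E(h)&\coloneqq(NLh)^{-1/2}+N^{-1}\min\big\{(Lh^3)^{-1/2},\ (Lh^3)^{-1/3}\big\}.
\end{align*}
To select a bandwidth from the data we use the method of \citet{lepski}. Let $\mathcal G$ be the set of powers of $1/2$ in $(1/(2n),1]$. For $\lambda>0$, let $\widehat h_\lambda$ be the largest $h\in\mathcal G$ such that $\|\widehat f_h-\widehat f_{h'}\|_1\le4\lambda\,\mathcal E(h')$ for all $h'\in\mathcal G$ with $h'\le h$.

\begin{thm}\label{thm:minimax}
(a) For all $F$, $N$, $L$ and $h\in(0,1]$, we have $\E\|\widehat f_h-f_h\|_1\le C_K\,\mathcal E(h)$, where $C_K$ depends only on $K$.

(b) For every $\beta>0$ there is an $A_0$ with the following property. Let $A\ge A_0$ and let $K$ have order $\beta$. There are $c,C>0$, depending only on $(\beta,A,K)$, such that for all $N\ge2$ and $L\ge1$,
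\[
c\,r_\beta(N,L)\le\inf_{\widetilde f}\sup_{f\in\mathcal H(\beta,A)}\E\|\widetilde f-f\|_1\le\inf_h\sup_{f\in\mathcal H(\beta,A)}\E\|\widehat f_h-f\|_1\le C\,r_\beta(N,L).
\]
The first infimum is over all estimators based on the bids.

(c) In the setting of (b), for every $\lambda>0$ and $f\in\mathcal H(\beta,A)$,
\[
\PP\big[\|\widehat f_{\widehat h_\lambda}-f\|_1>C\lambda\,r_\beta(N,L)\big]\le C/\lambda .
\]
\end{thm}

\begin{rem}
For $\beta\ge2$, the rate is $(N^2L)^{-\beta/(2\beta+3)}$ when $N\le L^{2/(2\beta-1)}$, and it is the rate for observed valuations otherwise. For $\beta<2$, the rate $(N^3L)^{-\beta/(3\beta+3)}$ holds on the range $L^{\beta/3}\le N\le L^{(\beta+2)/(3\beta)}$. For Lipschitz densities, the minimax risk is of order
\[
(N^2L)^{-1/5}\ \text{ if }N\le L^{1/3},\qquad(N^3L)^{-1/6}\ \text{ if }L^{1/3}\le N\le L,\qquad(NL)^{-1/3}\ \text{ if }N\ge L .
\]
Inside the middle range the optimal bandwidth has $Lh^3<1$. The expansion \eqref{eq:exp} then no longer gives the right bound, and Theorem \ref{thm:exp}(b) takes over. In the first two ranges the hardest distributions have a thin upper tail, where markdowns stay much larger than $1/N$.
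\end{rem}

\begin{rem}
By part (a), $\widehat f_h$ is $L^1$-consistent for \emph{every} density on $[0,1]$ as soon as $h\to0$ and $Lh^3\to\infty$.
\end{rem}

In the remaining limit theorems, $N$ is fixed and $L\to\infty$.

\begin{thm}\label{thm:clt}
Suppose that $F$ is differentiable at $v\in(0,1)$, with derivative $f(v)>0$. If $h\to0$ and $Lh^3\to\infty$, then
\[
(NLh^3)^{1/2}\big(\widehat f_h(v)-f_h(v)\big)\to_d\mathrm N\Big(0,\ f(v)\,(v-s(v))^2\int K'(z)^2\dd z\Big).
\]
\end{thm}

\begin{rem}\label{rem:mmsx}
This formula explains the variance reduction in MMSX. In their notation, let $\varrho\coloneqq s'(v)h_f/h_g$ and $K_g^\varrho(z)\coloneqq\varrho K_g(\varrho z)$. Substitute $w=\varrho z$ in the outer integral of their variance formulas, and use $f=g(s)s'$ and $v-s=F/(k\,g(s))$. This gives
\[
\frac{\mathrm V_{RGPV}(v)}{Lh_f^2h_g}=\frac{f(v)(v-s(v))^2}{NLh_f^3}\int\widetilde K'(z)^2\dd z,\qquad\widetilde K=K_f*K_r*K_g^\varrho .
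\]
The same holds for $\mathrm V_{GPV}$ with $\widetilde K=K_f*K_g^\varrho$. The two variances therefore differ only through the extra convolution with $K_r$.
\end{rem}

The next result shows that the constraint does not lower the information bound, even at atoms, where it binds. Let $\varphi$ have a Lipschitz derivative. Put $\theta(F)\coloneqq\int\varphi\dd F$ and $\widehat\theta\coloneqq n^{-1}\sum_i\varphi(\widehat V_i)$.

\begin{thm}\label{thm:eff}
(a) For a universal constant $C$ and all $F$, $N$ and $L$,
\[
\E\Big|\sqrt n\,\big(\widehat\theta-\theta(F)\big)-\frac1{\sqrt n}\sum_{i=1}^n\big(\chi_\varphi(U_i)-\theta(F)\big)\Big|\le\frac{C\,(|\varphi'(1)|+\|\varphi''\|_\infty)}{N^{1/2}L^{1/6}} .
\]
(b) Let the support of $F$ lie in $[0,1)$. The model of Assumption \ref{a:dgp} contains one-sided paths through $F$ whose scores form a convex cone. The linear span of this cone is dense in the space of all mean-zero, square-integrable functions of a bid. The efficient influence function of $\theta$ is $\chi_\varphi-\theta(F)$.
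\end{thm}

For a convex cone of scores, the convolution and local asymptotic minimax bounds are given by the normal law with the variance of the efficient influence function \citep[Theorems 25.20 and 25.21]{vdv}. By part (a), $\widehat\theta$ is thus asymptotically efficient.

\section{Inference}\label{sec:inf}

We resample by splitting the bids at random into two groups. Each group is again an i.i.d.\ sample of equilibrium bids, so the expansion applies to it directly.

Attach independent signs $e_i=\pm1$, each value having probability $1/2$, to the bids. Compute the pseudo valuations separately within each sign group, with the same $k$. Let $\widehat V_i^*$ be the value assigned to bid $i$. Write $\E^*$ and $\PP^*$ for expectation and probability given the data, and define
\[
D^*(v)\coloneqq\Big(\frac{h^3}{n}\Big)^{1/2}\sum_{i=1}^ne_i\big(K_h(\widehat V_i^*-v)-\widehat f_h(v)\big),\qquad\widehat\varsigma(v)^2\coloneqq\E^*[D^*(v)^2].
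\]
Fix a compact interval $I$ and an open interval $I'$ with $I\subset I'\subset(0,1)$. For $\alpha\in(0,1)$, let $\zeta_\alpha$ be the $(1-\alpha)$-quantile of $\|D^*/\widehat\varsigma\|_I$ under $\PP^*$. The band is
\[
CB(v)\coloneqq\Big[\widehat f_h(v)-\frac{\zeta_\alpha\widehat\varsigma(v)}{\sqrt{nh^3}},\ \widehat f_h(v)+\frac{\zeta_\alpha\widehat\varsigma(v)}{\sqrt{nh^3}}\Big].
\]

\begin{thm}\label{thm:band}
Let $h\to0$ and $Lh^3/\log^{10}L\to\infty$, and fix $A<\infty$.

(a) Uniformly over all $F$ that have a density at most $A$ on $I'$,
\[
\|\widehat f_h-f_h\|_I=O_p\big((\log L/(Lh^3))^{1/2}\big).
\]

(b) Uniformly over all $F$ that have a density between $1/A$ and $A$ on $I'$,
\[
\PP\big[f_h(v)\in CB(v)\text{ for all }v\in I\big]\to1-\alpha .
\]
If also $\|f_h-f\|_I=O(h^\beta)$ and $Lh^{2\beta+3}\log L\to0$, the same holds with $f$ in place of $f_h$.
\end{thm}

For a density that is $\beta$-H\"older on $I'$ and a kernel of order $\beta$, part (a) yields GPV's uniform rate $(\log L/L)^{\beta/(2\beta+3)}$. The density may vanish inside $I$, and $F$ is unrestricted outside $I'$.

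\begin{rem}
A binding reserve price $p$ is covered when the number $N$ of potential bidders is known. Record each non-participant as bidding $p$. The data then satisfy Assumption \ref{a:dgp} with valuations $\max\{V,p\}$.
\end{rem}

\section{Conclusion}

In the symmetric first-price model, the value of monotonicity is that it makes the first step free of tuning and of regularity conditions. One set of pseudo valuations serves for moments, for the density at any bandwidth, and for confidence bands. It attains the minimax risk for the density for every combination of bidders and auctions. Our argument uses symmetry to obtain a criterion that is linear in the bid distribution. Asymmetric bidders and continuous covariates are not covered.

\appendix
\part*{Appendix}

The symbol $\lesssim$ hides a constant that depends only on the quantities allowed in the statement being proved. A sum over all bidders does not depend on their order, so we treat it as a sum over i.i.d.\ ranks. For $u\in[0,1]$ and $x\in\mathbb R$, define
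\begin{align*}
Z(u)&\coloneqq\sum_{U_i\le u}\Big(m(U_i)-\frac{b(u)-B_i}{k}\Big)=\sum_{i=1}^nT[m\one_{(0,u]}](U_i),\\
S_x(u)&\coloneqq\sum_{U_i\le u}\Big(x-B_i-\frac{b(u)-B_i}{k}\Big)=\sum_{U_i\le u}(x-V_i)+Z(u),\\
\Gamma(x)&\coloneqq\max_{u\in[0,1]}S_x(u)-S_x(F(x)).
\end{align*}
The second expression for $Z$ follows from \eqref{eq:foc}. Note that $U_i\le F(x)$ if and only if $V_i\le x$. For an interval $J$ of ranks put $\sigma_J^2\coloneqq n\int_Jm^2$, and let $\sigma(x,\delta)\coloneqq\sigma_{[F(x-\delta),F(x+\delta)]}$. The identity \eqref{eq:exp} and Lemmas \ref{lem:T}--\ref{lem:gamma} hold for any sample size, whether or not it is a multiple of $N$.

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
\emph{The identity.} Summation by parts gives
\begin{equation}\label{eq:cusum}
\sum_{i\le j}Y_i=\sum_{i\le j}\Big(B_i+\frac{B_j-B_i}{k}\Big)=\sum_{i\le j}V_i-Z(U_j).
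\end{equation}
Thus $S_x(U_j)=\sum_{i\le j}(x-Y_i)$. Also $S_x(0)=0$, and $S_x$ is nonincreasing between sample points. A function and its greatest convex minorant have the same convex conjugate, so
\begin{equation}\label{eq:legendre}
\sum_i(x-\widehat V_i)_+=\max_{0\le j\le n}\sum_{i\le j}(x-Y_i)=\max_uS_x(u)=\sum_i(x-V_i)_++Z(F(x))+\Gamma(x).
\end{equation}
Put $R_\infty\coloneqq n(b(1)-B_n)/k=Z(U_n)-Z(1)$. Isotonic regression preserves sums, so \eqref{eq:cusum} gives
\begin{equation}\label{eq:sum}
\sum_i\widehat V_i=\sum_iV_i-Z(1)-R_\infty .
\end{equation}
Let $R(x)\coloneqq\Gamma(x)$ for $x<1$, and $R(x)\coloneqq\sum_i(\widehat V_i-x)_+$ for $x\ge1$. For $v\ge0$,
\[
\varphi(v)=\varphi(1)+\varphi'(1)(v-1)+\int_0^1\varphi''(x)(x-v)_+\dd x+\int_1^\infty\varphi''(x)(v-x)_+\dd x .
\]
Apply this to each $\widehat V_i\ge0$ and each $V_i\in[0,1]$, and use \eqref{eq:legendre} and \eqref{eq:sum}:
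\[
\sum_i\big(\varphi(\widehat V_i)-\varphi(V_i)\big)=-\varphi'(1)Z(1)+\int_0^1\varphi''(x)Z(F(x))\dd x+\int_0^\infty\varphi''R-\varphi'(1)R_\infty .
\]
Since $\varphi'(Q(u))=\varphi'(1)-\int_0^1\varphi''(x)\one(u\le F(x))\dd x$, the first two terms on the right add up to $-\sum_iT[\varphi'(Q)m](U_i)$. This proves \eqref{eq:exp}.

\emph{The remainder.} By \eqref{eq:foc}, $R_\infty\le-n\log U_n$, which is standard exponential. For $x\ge1$, \eqref{eq:legendre} and \eqref{eq:sum} give $\Gamma(x)=R(x)+R_\infty$. Hence $R\le\Gamma$ everywhere. By Fubini's theorem and \eqref{eq:foc},
\[
\int\sigma(x,\delta)^2\dd x=2\delta n\int_0^1m^2\le4\delta L .
\]
Lemma \ref{lem:gamma} with $\delta=L^{-1/3}$ and the Cauchy--Schwarz inequality now give
\[
\E\int_0^3R(x)\dd x\lesssim(\delta L)^{1/2}+\delta^{-1}=2L^{1/3}.
\]
For $x\ge3$, write $R(x)=\max_{0\le j\le n}\sum_{i>j}(Y_i-x)$. By \eqref{eq:foc}, $Y_i\le1+X_i$, where $X_i\coloneqq(i-1)\log(U_i/U_{i-1})$, $i\ge2$, are independent standard exponentials, and $X_1$ is a further independent one. Since $y_+\le e^{y/2}$ and $\E e^{X_i/2}=2$,
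\[
\E R(x)\le\sum_{j\ge1}\big(2e^{-(x-1)/2}\big)^j\lesssim e^{-x/2},\qquad x\ge3 .
\]
This proves (a).

\emph{Part (b).} Split $[0,1]$ into $M\coloneqq\lceil nL^{-2/3}\rceil$ closed intervals $J$ of equal length. Each contains on average $n/M\in[L^{2/3}/2,L^{2/3}]$ ranks. Let $n_J$ be the actual number, and let $Y_J$ and $V_J$ be the corresponding subvectors of $Y=(Y_i)$ and $V=(V_i)$. Since $\iso(V)=V$, Lemma \ref{lem:iso}(a) and (b) give
\[
\sum_i|\widehat V_i-V_i|\le\sum_J|\iso(Y_J)-V_J|_1\le\sum_J\big(2n_J\osc_JQ+|\iso(Y_J-V_J)|_1\big),
\]
where $|\cdot|_1$ is the $\ell^1$ norm. For the second inequality, take a constant $c$ in the range of $Q$ on $J$ and compare $\iso(Y_J)$ with $\iso(c+Y_J-V_J)=c+\iso(Y_J-V_J)$.

Suppose that $J$ contains the ranks $U_{p+1},\dots,U_q$, and set $U_0\coloneqq0$. By \eqref{eq:cusum} and Lemma \ref{lem:iso}(c), $|\iso(Y_J-V_J)|_1\le2\osc_{[U_p,U_q]}Z$. This oscillation is at most the sum of $\osc_{J'}Z$ over the intervals $J'$ that meet $[U_p,U_q]$. Almost surely, each $J'$ is counted for at most two intervals $J$. So Lemma \ref{lem:osc} yields
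\[
\E\sum_i|\widehat V_i-V_i|\le2L^{2/3}+16\sum_J\sigma_J .
\]
Finally, $\int_Jm^2\le(M\int_Jm+\osc_Jm)\int_Jm$. Also $\sum_J\osc_Jm\le2$, because $Q$ and $b$ are monotone. By the Cauchy--Schwarz inequality and \eqref{eq:foc},
\[
\sum_J\sigma_J\le(nM)^{1/2}\int_0^1m+\Big(2n\int_0^1m\Big)^{1/2}\le2L(M/n)^{1/2}+2L^{1/2}\lesssim L^{2/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
(a) Let $\varphi_v(x)\coloneqq K_h(x-v)$ and
\[
P_h\coloneqq\int\Big|\sum_i\big(\varphi_v(V_i)-f_h(v)\big)\Big|\dd v,\qquad P_h'\coloneqq\int\Big|\sum_iT[\varphi_v'(Q)m](U_i)\Big|\dd v .
\]
Both integrands vanish for $v\notin[-1,2]$. The Cauchy--Schwarz inequality, Lemma \ref{lem:T} and \eqref{eq:foc} give
\[
\E P_h\lesssim(n/h)^{1/2},\qquad\E P_h'\lesssim\Big(nh^{-3}\int_0^1m^2\Big)^{1/2}\lesssim(L/h^3)^{1/2}.
\]
We have two bounds on the error:
\begin{align}
n\|\widehat f_h-f_h\|_1&\lesssim P_h+P_h'+h^{-2}\Big(\int_0^\infty R+R_\infty\Big),\label{eq:b1}\\
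n\|\widehat f_h-f_h\|_1&\lesssim P_h+h^{-1}\sum_i|\widehat V_i-V_i|.\label{eq:b2}
\end{align}
The first follows by integrating \eqref{eq:exp} over $v$. The second follows from $\int|\varphi_v(x)-\varphi_v(y)|\dd v\le\|K'\|_1|x-y|/h$. Now
\[
n\mathcal E(h)=(n/h)^{1/2}+\min\{(L/h^3)^{1/2},\ L^{2/3}/h\}.
\]
If $Lh^3\ge1$, use \eqref{eq:b1}, Theorem \ref{thm:exp}(a) and $h^{-2}L^{1/3}\le(L/h^3)^{1/2}$. If $Lh^3<1$, use \eqref{eq:b2} and Theorem \ref{thm:exp}(b).

(b) Let
\[
h_0\coloneqq n^{-\frac1{2\beta+1}},\quad h_1\coloneqq(N^2L)^{-\frac1{2\beta+3}},\quad h_2\coloneqq(N^3L)^{-\frac1{3\beta+3}},\quad h_*\coloneqq\max\{h_0,\min\{h_1,h_2\}\}.
\]
The bandwidths $h_0,h_1,h_2$ equate $h^\beta$ to $(nh)^{-1/2}$, $N^{-1}(Lh^3)^{-1/2}$ and $N^{-1}(Lh^3)^{-1/3}$, respectively. Hence both $r_\beta$ and $\mathcal E(h_*)$ lie in $[h_*^\beta,2h_*^\beta]$. By Taylor's theorem, $\|f_h-f\|_1\le C_1h^\beta$ on $\mathcal H(\beta,A)$. Part (a) at $h_*$ gives the upper bound.

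For the lower bound, note that for every $t\in(0,1]$ there is an $h\in[t/16,t]$ such that $1/(8h)$ is an integer. We apply Lemma \ref{lem:lower} twice. First take $t=h_0$ and $\rho=1$. Condition \eqref{eq:cond} holds because $nh^{2\beta+1}\le1$. Next take $t=\min\{h_1,h_2\}$ and $\rho=\max\{1/k,h^\beta\}$. The left side of \eqref{eq:cond} is then at most
\[
nk^2\rho h^{2\beta+3}=\max\{nkh^{2\beta+3},\ nk^2h^{3\beta+3}\}\le1 .
\]
The minimax risk is therefore at least a constant times $h_*^\beta$.

(c) By \eqref{eq:foc}, $\int|T[\varphi_v'(Q)m](u)|\dd v\lesssim(m(u)+1/k)/h$, and the square of this bound has integral $\lesssim1/(kh^2)$ in $u$. The Efron--Stein inequality thus gives $\Var P_h'\lesssim L/h^2$, and likewise $\Var P_h\lesssim n$. So $P_h/(n/h)^{1/2}$ and $P_h'/(L/h^3)^{1/2}$ have bounded means and standard deviations $\lesssim h^{1/2}$, which is summable over $\mathcal G$. The other random variables in \eqref{eq:b1} and \eqref{eq:b2} do not depend on $h$. It follows that
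\[
\E\max_{h\in\mathcal G}\frac{\|\widehat f_h-f_h\|_1}{\mathcal E(h)}\lesssim1 .
\]
By Markov's inequality, this maximum is at most $\lambda$ with probability at least $1-C/\lambda$. We work on that event. We may assume $\lambda\ge C_1$, since otherwise the claim is empty once $C\ge C_1$.

Let $h^\circ$ be the largest element of $\mathcal G$ not exceeding $h_*$. It exists because $h_*\ge1/n$. For $h\in\mathcal G$ with $h\le h^\circ$ we have $h^\beta\le\mathcal E(h)$, and so $\|\widehat f_h-f\|_1\le2\lambda\mathcal E(h)$. Since $\mathcal E$ is decreasing, $\widehat h_\lambda\ge h^\circ$. Therefore $\|\widehat f_{\widehat h_\lambda}-f\|_1\le6\lambda\mathcal E(h^\circ)\lesssim\lambda r_\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Apply \eqref{eq:exp} to $\varphi=K_h(\cdot-v)$, for which $\varphi'(1)=0$ when $h$ is small. Let $\delta\coloneqq n^{-1/3}$, so that $\delta\le h$ eventually. Differentiability at $v$ gives $\PP[|V-v|\le2h]=O(h)$, and hence $\int_{v-h}^{v+h}\sigma(x,\delta)^2\dd x=O(n\delta h)$. By Lemma \ref{lem:gamma},
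\[
\Big(\frac{h^3}{n}\Big)^{1/2}\E\Big|\int\varphi''R\Big|\lesssim\Big(\frac{h^3}{n}\Big)^{1/2}h^{-2}\big((n\delta)^{1/2}+\delta^{-1}\big)=2(nh^3)^{-1/6}\to0 .
\]
In the linear term, $h^3\Var\varphi(V)=O(h^2)$. As $h\to0$, the set $\{u:|Q(u)-v|\le h\}$ shrinks to $F(v)$. Since $b$ is continuous, $m\to v-s(v)$ uniformly on this set. By Lemma \ref{lem:T},
\[
h^3\Var T[\varphi'(Q)m](U)=\big((v-s(v))^2+o(1)\big)\,\frac1h\int K'\Big(\frac{x-v}{h}\Big)^2\dd F(x).
\]
Integrating by parts and using $F(v+hz)-F(v)=f(v)hz+o(h)$, we see that the last factor tends to $f(v)\int K'^2$. Finally, $|\chi_\varphi|\lesssim h^{-2}$ by \eqref{eq:foc}. The normalized summands are thus $O((nh)^{-1/2})=o(1)$, and Lindeberg's theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Part (a) is Theorem \ref{thm:exp}(a) divided by $\sqrt n$.

For (b), let $u_0$ be the mass of $F$ at the lower end of its support. The case $u_0=1$ is trivial. On $(0,u_0]$, $Q$ and $b$ are constant and $m=0$. For $u>u_0$, the function $u^km(u)=\int_0^u(Q(u)-Q(t))\dd(t^k)$ is positive and nondecreasing. So $b$ is strictly increasing on $[u_0,1]$, and $m$ is bounded away from zero on $[u_1,1]$ for each $u_1>u_0$. The functions of a bid are therefore the functions of the rank that are constant on $(0,u_0]$, and $\chi_\varphi$ is one of them.

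Let $\psi$ be bounded, nondecreasing and zero on $(0,u_1]$ for some $u_1>u_0$. Such functions form a convex cone. Put $a\coloneqq\psi/m$, with $a\coloneqq0$ on $(0,u_1]$. For small $t\ge0$, let $\widetilde U$ have CDF
\[
H_t(u)\coloneqq\exp\Big(-\int_u^1\frac{\mathrm dw}{w(1+ta(w))}\Big),
\]
and let $F_t$ be the law of $(Q+t\psi)(\widetilde U)$. It is supported in $[0,1]$. By \eqref{eq:foc},
\[
\mathrm d(bH_t^k)=\big(b+m(1+ta)\big)\dd(H_t^k)=(Q+t\psi)\dd(H_t^k).
\]
Since $Q+t\psi$ is nondecreasing and $H_t(\widetilde U)$ is uniform, this says that $b(\widetilde U)$ is the equilibrium bid under $F_t$.

The density of $\widetilde U$ is
\[
\frac1{1+ta(u)}\exp\Big(\int_u^1\frac{ta(w)}{1+ta(w)}\frac{\mathrm dw}{w}\Big)=1-t\,T[a](u)+O(t^2),
\]
uniformly in $u$. It is constant on $(0,u_1]$, so it is also the likelihood ratio of a bid. The path is thus differentiable in quadratic mean, with score $-T[a]$. By Lemma \ref{lem:T},
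\[
\frac{\mathrm d}{\mathrm dt}\theta(F_t)\Big|_{t=0}=\int_0^1\varphi'(Q)\,m\,a-\int_0^1\varphi(Q)\,T[a]=\int_0^1\chi_\varphi\cdot(-T[a]).
\]
So $\chi_\varphi-\theta(F)$ is a gradient of $\theta$.

It remains to show that the scores span a dense subspace. The functions $a=\one_{(u_1,1]}/m$, $u_1>u_0$, span a dense subspace of $L^2(u_0,1)$. By Lemma \ref{lem:T}, $T$ is an isometry, and every bounded mean-zero function that is constant on $(0,u_0]$ equals $T[a]$ for a bounded $a$ that vanishes there. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:band}]
All bounds below are uniform over the stated classes. Define
\[
D\coloneqq(nh^3)^{1/2}(\widehat f_h-f_h),\qquad X_i(v)\coloneqq h^{3/2}\big(\chi_{\varphi_v}(U_i)-f_h(v)\big),\qquad\Delta\coloneqq(nh^3)^{-1/6}\log^{2/3}n .
\]
By assumption, $\Delta=o(1/\log n)$. We label the bidders in their original order, so that the pairs $(X_i,e_i)$ are i.i.d. On $I$, $X_i$ is centered, is bounded by $Ch^{-1/2}$, and has Lipschitz constant $Ch^{-3/2}$. By Lemma \ref{lem:T}, its variance $\varsigma(v)^2$ is bounded. Fix a grid in $I$ of mesh $n^{-2}$. Passing from $I$ to the grid changes the suprema of $|n^{-1/2}\sum_iX_i|$ and $|n^{-1/2}\sum_ie_iX_i|$ by $O(1/n)$. By Bernstein's inequality, both suprema are $O_p(\log^{1/2}n)$.

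\emph{Step 1: linearization.} Apply Lemma \ref{lem:gamma} with $q=\log n$ and $\delta=(q/n)^{1/3}$. For $x$ within $2h$ of $I$ we have $\sigma(x,\delta)^2\le2An\delta$, and so $(\E R(x)^q)^{1/q}\lesssim n^{1/3}\log^{2/3}n$. Cover the $h$-neighborhood of $I$ by $O(1/h)$ adjacent intervals of length $h$. By Minkowski's inequality and $h^{-1/q}\lesssim1$, the largest integral of $R$ over these intervals has $L^q$ norm $\lesssim hn^{1/3}\log^{2/3}n$. Since $|\varphi_v''|\lesssim h^{-3}$, \eqref{eq:exp} gives
\begin{equation}\label{eq:lin}
\E\Big\|D-n^{-1/2}\sum_iX_i\Big\|_I^2\lesssim\Delta^2 .
\end{equation}
Hence $\|D\|_I=O_p(\log^{1/2}n)$, which is (a).

Given the signs, each group is an i.i.d.\ sample of size at most $n$. Its remainder in \eqref{eq:exp} therefore obeys the same bound. The difference $D^*-n^{-1/2}\sum_ie_iX_i$ consists of these two normalized remainders and the term $-(n^{-1}\sum_ie_i)D$. So
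\begin{equation}\label{eq:linstar}
\E^*\Big\|D^*-n^{-1/2}\sum_ie_iX_i\Big\|_I^2=O_p(\Delta^2).
\end{equation}

\emph{Step 2: studentization.} Under (b), $v-s(v)\ge\int_0^vF^k$ is bounded away from zero near $I$. By Lemma \ref{lem:T} and $h^3\Var\varphi_v(V)=O(h^2)$, so is $\varsigma$ on $I$. Bernstein's inequality shows that the sample second moments $n^{-1}\sum_iX_i(v)X_i(v')$ are within $O_p((\log n/(nh))^{1/2})=O_p(n^{-1/4})$ of their means, uniformly over the grid. With \eqref{eq:linstar} and the Lipschitz bound, this gives $\|\widehat\varsigma-\varsigma\|_I=O_p(\Delta)$. Therefore $\|D/\widehat\varsigma\|_I$ and $\|D^*/\widehat\varsigma\|_I$ differ by $o_p(\log^{-1/2}n)$ from the grid maxima of $|n^{-1/2}\sum_iX_i|/\varsigma$ and $|n^{-1/2}\sum_ie_iX_i|/\varsigma$, respectively.

\emph{Step 3: Gaussian approximation.} We use three facts about centered vectors in $\mathbb R^p$ whose (average) coordinate variances are bounded above and away from zero.
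\begin{itemize}
\item For $n$ independent vectors with coordinates bounded by $H\ge1$, the normalized sum and the Gaussian vector with the same covariance give each rectangle the same probability, up to $O((H^2\log^7(pn)/n)^{1/6})$ \citep[Proposition 2.1]{cck17}.
\item If the covariances of two Gaussian vectors differ entrywise by at most $\eta\le1$, the laws of their maxima are within $O(\eta^{1/3}\log^{2/3}(p/\eta))$ in Kolmogorov distance \citep[Lemma 3.1]{cck13}.
\item The maximum of a Gaussian vector falls in a given interval of length $\eta$ with probability $O(\eta\log^{1/2}p)$ \citep[Lemma A.1]{cck17}.
\end{itemize}
Take as coordinates $\pm X_i(v)/\varsigma(v)$ for $v$ in the grid, so that $H\lesssim h^{-1/2}$ and $p\lesssim n^2$. Let $W$ be the maximum of the Gaussian vector with the same covariance. By Step 2 and the first and third facts, the law of $\|D/\widehat\varsigma\|_I$ is within $o(1)$ of the law of $W$ in Kolmogorov distance. Next apply the first fact to $e_iX_i$ given the data, and then the other two. This shows that the conditional law of $\|D^*/\widehat\varsigma\|_I$ is within $o_p(1)$ of the law of $W$.

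The law of $W$ is continuous. So for each small $\eta>0$, $\zeta_\alpha$ lies between its $(1-\alpha-\eta)$- and $(1-\alpha+\eta)$-quantiles with probability tending to one. This proves the coverage of $f_h$. Under the last condition in (b), replacing $f_h$ by $f$ changes $D$ by $o(\log^{-1/2}n)$, which is negligible by the third fact.
\end{proof}

\section{Lemmas}

The first lemma is the reversed-time form of the hazard-rate isometry of \citet{ej}. We include its short proof.

\begin{lem}\label{lem:T}
For bounded $a$, we have $\int_0^1T[a]=0$ and $\int_0^1T[a]^2=\int_0^1a^2$. If $g$ is bounded and $\int_0^1g=0$, then $g=T[a]$ for $a(u)=g(u)-u^{-1}\int_0^ug$.
\end{lem}

\begin{proof}
Let $\bar a(u)\coloneqq\int_u^1a(t)t^{-1}\dd t=O(\log(1/u))$. Integration by parts gives $\int\bar a=\int a$ and $\int\bar a^2=2\int a\bar a$. This proves the first two claims. For the last, $\bar g(u)\coloneqq u^{-1}\int_0^ug$ satisfies $\bar g'(u)=a(u)/u$ and $\bar g(1)=0$. So $\bar a=-\bar g$ and $T[a]=g$.
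\end{proof}

\begin{lem}\label{lem:osc}
For every closed interval $J\subseteq[0,1]$ and $y>0$,
\[
\E\osc_JZ\le4\sigma_J,\qquad\PP[\osc_JZ>y]\le2\exp\Big(-\frac{y^2}{8(\sigma_J^2+y)}\Big).
\]
\end{lem}

\begin{proof}
Let $u'$ be the right end of $J$, and let $U$ be uniform. For $u\in J$, the variable $T[m\one_{(u,u']}](U)$ is a function of $\max\{U,u\}$. For $w<u$, the increment $T[m\one_{(w,u]}](U)$ has mean zero and vanishes on $\{U>u\}$. It thus has mean zero given $\max\{U,u\}$. Summing over bidders, we find that $Z(u')-Z(u)$ is a martingale as $u$ decreases.

Its terminal value is a sum of i.i.d.\ centered terms, with total variance $\sigma_J^2$ by Lemma \ref{lem:T}. Each term is a difference of two numbers in $[0,1]$, by \eqref{eq:foc}. Also $\osc_JZ\le2\sup_{u\in J}|Z(u')-Z(u)|$. Doob's $L^2$ inequality gives the first bound. Doob's inequality for the exponential of the martingale, with Bernstein's bound on the terminal moment generating function, gives the second.
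\end{proof}

\begin{lem}\label{lem:gamma}
For a universal constant $C$ and all $x\in\mathbb R$, $\delta\in(0,1]$ and $q\ge1$,
\[
\big(\E\,\Gamma(x)^q\big)^{1/q}\le C\big(q^{1/2}\sigma(x,\delta)+q/\delta\big).
\]
\end{lem}

\begin{proof}
Let $u_\pm\coloneqq F(x\pm\delta)$. As $u$ moves away from $F(x)$ in either direction, $\sum_{U_i\le u}(x-V_i)$ does not increase. It falls by at least $\delta$ at each rank outside $(u_-,u_+]$. Write $\#J$ for the number of ranks in $J$. Then $\Gamma(x)\le\osc_{[u_-,u_+]}Z+W_++W_-$, where
\[
W_+\coloneqq\sup_{u\ge u_+}\big\{Z(u)-Z(u_+)-\delta\,\#(u_+,u]\big\},\qquad W_-\coloneqq\sup_{u\le u_-}\big\{Z(u)-Z(u_-)-\delta\,\#(u,u_-]\big\}.
\]
By Lemma \ref{lem:osc}, the oscillation has $L^q$ norm $\lesssim q^{1/2}\sigma(x,\delta)+q$.

Fix $y>0$, and let $J_j\coloneqq[u_+,u_++2^jy/(n\delta)]\cap[0,1]$ for $j\ge0$. Consider the events
\begin{enumerate}
\item[(i)] $\osc_{J_j}Z\le2^{j-2}y$, for $j\ge0$;
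\item[(ii)] $\delta\,\#J_{j-1}\ge2^{j-2}y$, for those $j\ge1$ with $J_j\ne J_{j-1}$.
\end{enumerate}
If all of them hold, the expression defining $W_+$ is at most $y$ on $J_0$ and at most zero on each $J_j\setminus J_{j-1}$.

Since $\sigma_{J_j}^2\le2^jy/\delta$, Lemma \ref{lem:osc} shows that (i) fails with probability at most $2\exp(-2^jy\delta/160)$. In (ii) the interval $J_{j-1}$ is not truncated at one, so $\#J_{j-1}$ is binomial with mean $2^{j-1}y/\delta$. By Chernoff's bound, (ii) fails with probability at most $\exp(-2^jy/(16\delta))$. Hence
\[
\PP[W_+>y]\le3\sum_{j\ge0}\exp(-2^jy\delta/160),
\]
which gives $(\E W_+^q)^{1/q}\lesssim q/\delta$. The same argument, with intervals extending to the left of $u_-$, applies to $W_-$.
\end{proof}

The next lemma collects standard properties of isotonic regression.

\begin{lem}\label{lem:iso}
(a) $|\iso(y)-\iso(y')|_1\le|y-y'|_1$. (b) Replacing a block of consecutive entries of $y$ by its own isotonic regression does not change $\iso(y)$. (c) $|\iso(y)|_1$ is at most twice the oscillation of the partial sums of $y$, the empty sum included.
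\end{lem}

\begin{proof}
The map $\iso$ preserves sums and, by the min--max formula, the coordinatewise order. So $|\iso(y)-\iso(y')|\le\iso(y\vee y')-\iso(y\wedge y')$ coordinatewise, and summing gives (a). In (b), the new partial sums lie between the old ones and their greatest convex minorant, so the minorant is unchanged. For (c), the minorant descends from zero to the smallest partial sum and then ascends to the total. Its total variation is $|\iso(y)|_1$.
\end{proof}

\begin{lem}\label{lem:lower}
For each $\beta>0$ there are $A_0,c>0$ with the following property. Suppose that $1/(8h)$ is an integer, that $\max\{1/k,h^\beta\}\le\rho\le1$, and that
\begin{equation}\label{eq:cond}
n\,h^{2\beta+1}\rho^{-1}\min\{1,kh\rho\}^2\le1 .
\end{equation}
Then $\sup_{f\in\mathcal H(\beta,A_0)}\E\|\widetilde f-f\|_1\ge c\,h^\beta$ for every estimator $\widetilde f$.
\end{lem}

\begin{proof}
For a continuous $F$, let $\pi(v)\coloneqq\int_0^vF^k$ be the equilibrium payoff. The markdown is $d(v)\coloneqq v-s(v)=\pi(v)/\pi'(v)$. We perturb $\pi$, because a local change in $\pi$ alters both $F$ and $s$ only locally. All constants below are free of $k$, $n$, $h$ and $\rho$.

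\emph{Step 1: the baseline.} Fix a $C^\infty$ CDF $\Phi$ supported on $[0,1/4]$. Fix a nonincreasing $C^\infty$ function $\Theta:\mathbb R\to[0,1]$ that vanishes on $[1,\infty)$ and has $\Theta'=-1$ on $[1/2,3/4]$. Let $F_0\coloneqq\Phi e^{-\rho\Theta}$. This is a CDF on $[0,1]$, and each of its derivatives is bounded uniformly in $\rho$.

Put $\mu\coloneqq1/(k\rho)\le1$. On $[1/2,3/4]$ we have $(\log F_0)'=\rho$, and so $d_0'=1-d_0/\mu$. Thus
\[
d_0(v)=\mu+\big(d_0(1/2)-\mu\big)e^{-(v-1/2)/\mu}.
\]
For each $j$, $\mu^{-j}e^{-1/(8\mu)}$ is bounded in $\mu$. On $[5/8,3/4]$, therefore, the function $w\coloneqq d_0/\mu=s_0'$ is at least $1-e^{-1/8}$, and $w$ and each of its derivatives are uniformly bounded.

\emph{Step 2: the perturbations.} Split $[5/8,3/4]$ into $1/(8h)$ cells $[v_j,v_j+h]$, and write $z\coloneqq(v-v_j)/h$ on cell $j$. Fix a nonzero, nonnegative $C^\infty$ function $\tau$ with compact support in $(0,1)$. For a small constant $c_0$, set
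\[
\varepsilon\coloneqq c_0h^\beta,\qquad\kappa\coloneqq\frac{h}{h+\mu}\le\min\{1,kh\rho\},\qquad\eta\coloneqq\frac{\kappa\varepsilon}{\rho}\le c_0 .
\]
For $\omega\in\{0,1\}^{1/(8h)}$, let $\pi_\omega\coloneqq\pi_0\exp(k\varepsilon h\kappa\,\tau(z))$ on the cells with $\omega_j=1$, and $\pi_\omega\coloneqq\pi_0$ elsewhere. On a perturbed cell,
\[
\pi_\omega'=\pi_0'\,e^{k\varepsilon h\kappa\tau(z)}(1+y),\qquad y\coloneqq\eta\,w\,\tau'(z),
\]
and $|y|\le1/2$ for small $c_0$. Define $F_\omega\coloneqq(\pi_\omega')^{1/k}$. Using $\kappa\mu=(1-\kappa)h$, we get
\[
\log\frac{F_\omega}{F_0}=\varepsilon h\,\Psi_j(z),\qquad\Psi_j\coloneqq\kappa\tau+(1-\kappa)\,w\,\tau'\,\frac{\log(1+y)}{y}.
\]
By Step 1, $\Psi_j$ has compact support in $(0,1)$, and it and each of its derivatives in $z$ are uniformly bounded. This has three consequences.

First, $(\log F_\omega)'=\rho+\varepsilon\Psi_j'\ge\rho/2$ for small $c_0$, so $F_\omega$ is a CDF. Second, $F_\omega-F_0=\varepsilon h\,\Xi_j(z)$, where $\Xi_j$ has the properties just stated for $\Psi_j$. Hence $f_\omega-f_0=\varepsilon\,\Xi_j'(z)$, and $f_\omega\in\mathcal H(\beta,A_0)$ for an $A_0$ that depends only on $\beta$. Third, at a fixed $z$ where $\tau>0$ and $\tau'>0$, $\Psi_j$ is bounded away from zero. Since $F_0\ge1/e$ on the cell,
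\begin{equation}\label{eq:sep}
\int_{v_j}^{v_j+h}|f_\omega-f_0|\ge\sup_{[v_j,v_j+h]}|F_\omega-F_0|\gtrsim\varepsilon h .
\end{equation}

\emph{Step 3: the bid distributions.} Take two vectors $\omega$ that differ only in coordinate $j$, and index their objects by $\omega_j\in\{0,1\}$. Outside cell $j$ they have the same $F$ and the same $s$. Their bid distributions $G_0$ and $G_1$ therefore differ only on $[s_0(v_j),s_0(v_j+h)]$. Both strategies map the cell increasingly onto this interval, which has probability at most $\rho h$.

On the cell, $d_1=d_0/(1+y)$, so $|s_1-s_0|\lesssim\mu\eta$. Since $s_0'=w$ is bounded below, the inverse strategies satisfy $|\xi_1-\xi_0|\lesssim\mu\eta$. At each bid $t$ in the interval we also have $\xi_0(t)-t\gtrsim\mu$. The first-order condition \eqref{eq:foc} reads
\[
\frac{g_i(t)}{G_i(t)}=\frac{1}{k(\xi_i(t)-t)},\qquad i=0,1,
\]
where $g_i$ is the bid density. So these two ratios agree up to a factor $1+O(\eta)$. The CDFs $G_0$ and $G_1$ agree at the top of the interval, and $g_0/G_0$ has integral $\rho h\le1$ over it. Integrating gives $G_1/G_0=1+O(\eta)$, and hence $g_1/g_0=1+O(\eta)$.

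The $\chi^2$ divergence for one bid is thus $\lesssim\rho h\eta^2$. By \eqref{eq:cond}, the Kullback--Leibler divergence between the two samples of $n$ bids is at most a constant times
\[
n\rho h\eta^2=c_0^2\,nh^{2\beta+1}\rho^{-1}\kappa^2\le c_0^2 .
\]
For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$.

\emph{Step 4: Assouad's argument} \citep[see][Section 2.7]{tsy}. By \eqref{eq:sep} and Step 3, the expected $L^1$ error of any estimator on cell $j$, averaged over the two values of $\omega_j$, is $\gtrsim\varepsilon h$. Average over the other coordinates and sum over the $1/(8h)$ cells. The average risk over $\omega$ is then $\gtrsim\varepsilon=c_0h^\beta$.
\end{proof}

\end{document}
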